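\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fsl}{\mathfrak{sl}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\tr}{tr}
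\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Kil}{Kil}
\DeclareMathOperator{\AdS}{AdS}
\DeclareMathOperator{\Mink}{Mink}

\begin{document}

\title{Two-Point Homogeneous Sub-Lorentzian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify, up to local isometry, the homogeneous sub-Lorentzian manifolds in which any two nearby pairs of points with the same positive value of the chronometer are congruent. This is a chronometric counterpart of the Wang--Tits theorem. The cone and the anti-norm are arbitrary, and the distribution may be nonholonomic. The list consists of the de Sitter and anti-de Sitter spaces, a series of nonholonomic anti-de Sitter spaces indexed by partitions, and explicit Carnot groups built from homogeneous convex cones, jets of curves, and the equi-affine arc length in the plane. Conversely, every space in the list has a two-point homogeneous global model. In contrast with the metric case, nonholonomic examples of every step exist, even for quadratic anti-norms. The proofs use the second variation in the nilpotent approximation, Vinberg's theory of homogeneous cones, and Lie algebra cohomology.
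\end{abstract}

\maketitle

\section{Introduction}

The Helmholtz--Lie space problem asks which geometries allow figures to be moved freely. For metric spaces it was solved by H.-C.~Wang~\cite{Wang} and J.~Tits~\cite{Tits}: a locally compact geodesic space in which equidistant pairs of points are congruent is a Euclidean space or a Riemannian symmetric space of rank one. V.\,N.~Berestovskii~\cite{Ber} showed that homogeneity alone leads to the much larger class of sub-Finsler manifolds. Thus the passage from one point to two removes all non-Euclidean norms and all nonholonomic distributions.

For spacetimes the distance is replaced by a chronometer $\tau$ with the reverse triangle inequality, as in the work of H.~Busemann~\cite{Bus} and of M.~Kunzinger and C.~S\"amann~\cite{KS}. Invariant chronometers on groups were studied by V.\,N.~Berestovskii and V.\,M.~Gichev~\cite{BG}. R.\,G.~Beden~\cite{Beden} recently identified the left-invariant intrinsic chronometers on Lie groups with the sub-Lorentzian structures, given by a cone and an anti-norm, that satisfy a chronological condition.

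To our knowledge, the two-point problem for such structures has been solved only for Lorentzian metrics, where the answer is constant curvature (see~\cite{Wolf}). The anti-norms $x_1^{s_1}\cdots x_n^{s_n}$ and those of G.\,Yu.~Bogoslovsky~\cite{Bog} show that the general answer must be larger. G.\,W.~Gibbons, J.~Gomis and C.\,N.~Pope~\cite{GGP} obtained the latter by deforming one particular symmetry algebra, and D.~Nicholas~\cite{Nic} gives symmetry axioms that force an interval to be quadratic. In the nonholonomic case, M.~Grochowski and W.~Kry\'nski~\cite{GK} bounded the isometry groups of quadratic contact structures.

In this paper we solve the problem locally for all homogeneous spaces of Lie groups, with no restriction on the dimension, the distribution, the cone or the anti-norm. The main Theorem~\ref{thm:main} lists the possible spaces, and the direct Theorem~\ref{thm:direct} shows that all of them occur. Neither conclusion of the metric theory survives: every homogeneous convex cone appears, and so do distributions of every step. The smallest nonholonomic quadratic example is $\R^4$ with the distribution $dx=x'dt$ and the metric $dt\,dz-(dx')^2$. On the chronological future of the origin its chronometer is given by
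\[
\tau^2=tz-\frac{12x^2}{t^2}+\frac{12xx'}{t}-4x'^2 .
\]
What remains rigid is curvature. If the space is not locally a Carnot group, then its anti-norm is quadratic, and the space belongs to an explicit countable list.

Several ingredients of the models are classical. One is W.~Blaschke's affine distance between line elements~\cite{Bla}. Another is the conformal Galilei symmetry of the Lagrangian $|x^{(k)}|^2$ \cite{GoKa,AGK}. We turn this symmetry into isometries by adding the action as a coordinate, as L.\,P.~Eisenhart~\cite{Eis} did for $k=1$; see~\cite{GM} for lifts of higher-derivative systems to pseudo-Riemannian metrics.

\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
Two-point homogeneity makes $\tau$ smooth and makes all unit timelike covectors congruent. In particular, the cone is homogeneous, and all timelike normal geodesics stay optimal for the same time, however large the components of the covector transverse to the distribution. In sub-Riemannian geometry large transverse components create conjugate points quickly. Here this is avoided only if every bracket of the distribution is a bracket with the velocity. The bracket with the velocity then acts on the graded symmetry algebra as in the hard Lefschetz theorem. Together with the weights of the homogeneous cone, this determines the tangent Carnot group. It remains to find the deformations of the graded algebra. A deformation must have negative weight in every direction of the cone, while a Lie bracket has only two arguments, so few cases are left.

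\section{Homogeneous Cones and Nilpotent Elements (Results of Vinberg, Jacobson and Morozov)}

Let $C$ be a closed pointed convex cone with nonempty interior in a vector space $D$, and let $C^*$ be its dual. The linear automorphism group of $C$ acts properly on $\Int C$ and preserves a Riemannian metric there. There is an equivariant diffeomorphism $\Int C\to\Int C^*$. In particular, an element of the Lie algebra $\aut C$ that annihilates an interior point of $C$ or $C^*$ is semisimple with imaginary eigenvalues. The cone is \emph{homogeneous} if the action on $\Int C$ is transitive. For these facts and the next lemma see~\cite[Chapters I, II]{Vin}.

\begin{lemma}[Vinberg]\label{lem:vin}
An algebraic subalgebra of $\aut C$ that is transitive on $\Int C$ contains an algebraic subalgebra $\ft$, triangular over $\R$, whose group $T$ is simply transitive. For such $\ft$ and any $v\in\Int C$ there are decompositions
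\[
D=\bigoplus_{i=1}^r\R e_i\oplus\bigoplus_{i<j}V_{ij},\qquad
\ft=\fa\oplus\bigoplus_{i<j}\ft_{ij},\qquad v=\sum e_i,\quad e_i\in C,
\]
with the following properties. The algebra $\fa$ is a split torus with a basis $E_i$ and dual basis $\alpha_i$. Its weights on $e_i$, $V_{ij}$, $\ft_{ij}$ are $\alpha_i$, $\frac12(\alpha_i+\alpha_j)$ and $\rho_{ij}:=\frac12(\alpha_j-\alpha_i)$. The map $y\mapsto ye_i$ is an isomorphism $\ft_{ij}\to V_{ij}$, and $y^2e_i$ is a positive multiple of $e_j$ for $0\ne y\in\ft_{ij}$.
\end{lemma}

We put $V_{ji}=V_{ij}$. Let $\chi=\sum s_i\alpha_i$, with $\sum s_i=1$, be a character of $\ft$. The \emph{power function} with exponents $s_i$ is defined on $\Int C$ by $\nu(e^yv)=e^{\chi(y)}$, $y\in\ft$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item Let $y\in\aut C$ be a nonzero $\fa$-weight vector of nonzero weight. Then its weight is $\rho_{ij}$ for some $i\neq j$, we have $ye_l=0$ for $l\ne i$, and $y^2e_i$ is a nonzero multiple of $e_j$.
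\item If all $s_i>0$, then $\nu$ is concave and tends to $0$ at $\partial C$. The covector $\lambda=d\nu(v)$ lies in $\Int C^*$, with $\lambda(e_i)=s_i$ and $\lambda(V_{ij})=0$. The form $d^2\nu(v)$ is negative definite on $\ker\lambda$. If $y\in\aut C$ preserves $\nu$ and $yv\ne0$, then $\lambda(y^2v)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The operator $y$ is nilpotent, so $yv\neq0$. Since $C$ contains no line, $y^2v\ne0$. Hence, if $\rho$ is the weight of $y$, both $\alpha_i+\rho$ and $\alpha_i+2\rho$ are weights of $D$ for some $i$. This forces $\alpha_i+2\rho=\alpha_j$. For $l\ne i$ the form $\alpha_l+\rho_{ij}$ is not a weight of $D$.

2. The values of $\lambda$ follow from $\lambda(yv)=\chi(y)$. If $y$ preserves $\nu$, differentiating $\nu(e^{ty}v)$ twice gives $d^2\nu(yv,yv)=-\lambda(y^2v)$. For $0\neq y=y_0+\sum y_{ij}\in\ft$,
\[
\lambda(y^2v)=\sum s_i\alpha_i(y_0)^2+\sum\lambda(y_{ij}^2e_i)>0.
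\]
This gives the definiteness and the concavity. It also shows that the orbit $T\lambda\subset C^*$ is open. The power functions $a_i$ with $\chi=\alpha_i$ are limits of concave functions, so they are concave and bounded on bounded sets. The determinant of $e^y$ is a product of positive powers of the $a_i(e^yv)$. Up to a constant it is the reciprocal of the characteristic function of $C$, so it tends to $0$ at $\partial C$. Hence so does $\nu=\prod a_i^{s_i}$.
\end{proof}

\begin{lemma}[Jacobson, Morozov; {\cite[II.5, III.11]{Jac}}]\label{lem:jm}
Let $L$ be a finite-dimensional real Lie algebra and $0\neq e\in L$.
\begin{enumerate}
\item If $y\in[e,L]$ commutes with $e$, then $\ad y$ is nilpotent.
\item If $h\in[e,L]$ and $[h,e]=2e$, then $e,h$ belong to an $\fsl_2$-triple $(e,h,f)$. Consequently $e\notin(\ad e)^3L$.
\end{enumerate}
\end{lemma}

\section{Basic Definitions}

Let a second countable Lie group $G$ act effectively and transitively on a connected manifold $X$ of dimension $n$, and let $H$ be the stabilizer of a point $o$. As in~\cite{Beden}, an \emph{invariant sub-Lorentzian structure} is given by the following $H$-invariant data:
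\begin{enumerate}
\item a nontrivial closed pointed convex cone $C\subset T_oX$ whose span $D$ defines a bracket generating distribution;
\item an \emph{anti-norm} $\nu$ on $C$, that is, a nonnegative, concave, positively homogeneous, upper semicontinuous function that is not identically zero.
\end{enumerate}
An absolutely continuous curve is \emph{admissible} if its velocity lies in the translated cone almost everywhere. Its length is $\int\nu(\dot\gamma)$. The \emph{chronometer} $\tau(x,y)$ is the supremum of the lengths of admissible curves from $x$ to $y$, with $\sup\varnothing=-\infty$. A \emph{local isometry} is a local diffeomorphism preserving the cones and anti-norms.

We always assume the \emph{chronological condition} of~\cite{Beden}: for each neighborhood $U$ of $o$, all admissible curves with both ends close enough to $o$ stay in $U$.

\begin{definition}\label{def:two}
The space $X$ is \emph{two-point homogeneous} if $o$ has an open neighborhood $U$ such that any two pairs in $U\times U$ with the same positive value of $\tau$ lie in one $G$-orbit.
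\end{definition}

\begin{remark}\label{rem:local}
A local section $\sigma$ of $G\to X$ gives vector fields $X_u(x)=\sigma(x)_*u$, $u\in D$. Admissible curves near $o$ are the solutions of $\dot x=X_u(x)$ with $u(t)\in C$, and their length is $\int\nu(u)$. The arguments of~\cite[Section 5]{Beden} apply to this control system and give the following facts near $(o,o)$.
\begin{enumerate}
\item The function $\tau$ is upper semicontinuous, $\tau(o,o)=0$, and every pair with $\tau\ge0$ is joined by a Lipschitz longest curve.
\item In coordinates centered at $o$, the set $\{\tau(o,\cdot)\geq0\}$ lies in a closed pointed convex cone.
\item Every neighborhood of $(o,o)$ contains a nonempty open set on which $\tau>0$.
\end{enumerate}
\end{remark}

We now describe the spaces that appear in the classification.

\begin{definition}[Flat models]\label{def:flat}
Choose the following data:
\begin{itemize}
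\item a homogeneous cone $\Omega\subset V$, a simply transitive triangular group $T$, and a power function $\Delta$ on $\Omega$ with positive exponents ($V=0$ is allowed);
\item integers $0\le\beta\le q$;
\item for $1\le i\le q$ and $k\ge1$, triangular $T$-modules $W_{ik}$, almost all zero, with $T$-equivariant quadratic maps $Q_{ik}:W_{ik}\to\Omega$ vanishing only at $0$;
\item positive numbers $\sigma_0,\dots,\sigma_q$ with sum $1$ (omit $\sigma_0$ if $V=0$).
\end{itemize}
The \emph{flat model} is the vector space with coordinates
\[
t_i\in\R\ \ (i\le q),\qquad b_i,b_i'\in\R\ \ (i\le\beta),\qquad x_{ik}^{(0)},\dots,x_{ik}^{(k-1)}\in W_{ik},\qquad z\in V,
\]
and the distribution $db_i=b_i'\,dt_i$, $dx_{ik}^{(m)}=x_{ik}^{(m+1)}dt_i$ $(m\le k-2)$. Put
\[
\zeta=\dot z-\sum_{i,k}Q_{ik}\big(\dot x_{ik}^{(k-1)}\big)/\dot t_i .
\]
The interior of the cone is given by $\dot t_i>0$, $\dot b_i'>0$, $\zeta\in\Int\Omega$, and
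\[
\nu=\Delta(\zeta)^{\sigma_0}\prod_{i\le\beta}\Big(\dot t_i^{\,1/3}(\dot b_i')^{2/3}\Big)^{\sigma_i}\prod_{i>\beta}\dot t_i^{\,\sigma_i}.
\]
\end{definition}

Each flat model is a Carnot group with a left-invariant structure. The factor $\dot t^{1/3}(\dot b')^{2/3}$ is the equi-affine arc element of the plane curve $(b',tb'-b)$.

\begin{definition}[Quadratic models]\label{def:quad}
Let $k_1\ge\dots\ge k_m\ge1$. Take real coordinates $t$, $z$, $x_a^{(0)},\dots,x_a^{(k_a-1)}$ $(1\le a\le m)$, with the distribution $dx_a^{(j)}=x_a^{(j+1)}dt$ $(j\le k_a-2)$. The flat model with
\[
\nu^2=\dot t\dot z-\sum_a\big(\dot x_a^{(k_a-1)}\big)^2
\]
is denoted by $\Mink(k_1,\dots,k_m)$. The space $\AdS(k_1,\dots,k_m)$ has one more coordinate $y>0$, the same constraints, and
\[
\nu^2=\frac1{y^2}\Big(\dot t\dot z-\dot y^2-\sum_a\big(\dot x_a^{(k_a-1)}\big)^2\Big).
\]
In both cases the cone is $\{\nu^2\ge0,\ \dot t+\dot z\geq0\}$.
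\end{definition}

The distribution has step $k_1$. For $k_1=1$ these spaces are Minkowski space and the Poincar\'e patch of anti-de Sitter space.

\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $X$ be a two-point homogeneous sub-Lorentzian manifold. After multiplying $\nu$ by a constant, $X$ is locally isometric to one of the following:
\begin{enumerate}
\item a flat model;
\item the de Sitter or anti-de Sitter space of dimension $n\ge2$;
\item a space $\AdS(k_1,\dots,k_m)$ with $k_1\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We denote by $\g_x$ the isotropy algebra of $x$, put $\h=\g_o$, and identify $T_x^*X$ with the annihilator of $\g_x$ in $\g^*$. For a covector $\psi$ put $\nu^*(\psi)=\inf\{\psi(u):\nu(u)=1\}$. We begin with the regularity of the chronometer.

\begin{lemma}\label{lem:reg}
There exist $\lambda\in T_o^*X$, $Z\in\g$ and $\varepsilon>0$ with the following properties.
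\begin{enumerate}
\item The group $\exp(tZ)$ fixes $\lambda\in\g^*$, and $\exp(tZ)o$, $0\le t\le\varepsilon$, is a longest curve parametrized by length.
\item The $G$-translates of the pairs $(o,\exp(tZ)o)$, $0<t<\varepsilon$, form an open set $P$, which contains all pairs near $(o,o)$ with $\tau>0$. The function $\tau(x,y)$ is smooth on $P$, and $-d_x\tau=d_y\tau=\lambda$ at $(o,\exp(tZ)o)$.
\item We have $\lambda\ge\nu$ on $C$, $\nu^*(\lambda)=1$, and $T_o^*X=\R\lambda\oplus\h\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix a longest curve of length $\varepsilon>0$, so near $o$ that all admissible curves with ends on it stay in the neighborhood $U$ of Definition~\ref{def:two}. For $0<t<\varepsilon$ the pairs of endpoints of its arcs of length $t$ lie in one orbit $P_t$. Put $P=\bigcup P_t$. Near $(o,o)$, and near each point of $P$, the set $P_t$ is given by $\tau=t$.

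1. Let $(x,y)\in P$, and let $z$ lie on a longest curve from $x$ to $y$. The control that steers $z$ to $y$ along this curve defines a local diffeomorphism $\Phi$ with $\Phi z=y$. For $(x',z')$ near $(x,z)$,
\begin{equation}\label{eq:support}
\tau(x',\Phi z')\ge\tau(x',z')+\tau(z,y),
\end{equation}
with equality at $(x,z)$. By Remark~\ref{rem:local}(3), there are arbitrarily small $t$ for which $P_t$ lies in the interior of $\{\tau>0\}$. Choose $z$ with $\tau(x,z)$ equal to such a $t$. Then \eqref{eq:support} shows that $\tau$ is lower semicontinuous at $(x,y)$. Hence $P$ is open, $\tau$ is continuous on $P$, and $\max(\tau,0)$ is continuous near $(o,o)$.

2. The function $\tau(x,\cdot)$ increases strictly along $X_u$ if $\nu(u)>0$. So each orbit $P_t$ is a topological hypersurface, and has dimension $2n-1$. The orbits therefore foliate $P$, and locally $\tau=F\circ f$ with $f$ a smooth submersion and $F$ continuous and strictly monotone. By Lebesgue's theorem, $\tau$ is differentiable at the points of $P_t$ for a dense set of $t$.

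Given $(x,y)\in P$, choose $z$ as above so that $\tau(x,z)$ lies in this dense set. By the definition of $P$, some longest curve from $x$ to $y$ extends to a longest curve ending at a point $w$ with $\tau(x,w)$ in this set too. Applied to $(x,z,y)$ and to $(x,y,w)$, inequality \eqref{eq:support} gives differentiable functions touching $\tau$ at $(x,y)$ from below and from above. So $\tau$ is differentiable on $P$.

By invariance, $J(x,y):=-d_x\tau$ equals $d_y\tau$ in $\g^*$. The reverse triangle inequality gives $J(x,y)\geq\nu$ on the cone at $x$. Since $\dim P_t=2n-1$, the covector $J(x,y)$ spans the annihilator of $\g_x+\g_y$. By \eqref{eq:support} and its time reverse, $J$ does not change when a longest curve is replaced by an arc of positive length. Hence all pairs $(x,J(x,y))$ lie in one $G$-orbit.

3. Choose a longest curve $\gamma$ from $o$ to $y_0$, with $(o,y_0)\in P$ and $\tau(o,\gamma(s))>0$ for $s>0$. Put $\lambda=J(o,y_0)$, and let $G_\lambda$ be the stabilizer of $\lambda\in\g^*$. For small $s$ we have $J(\gamma(s),y_0)=\lambda$, so $\gamma(s)\in G_\lambda o$. Thus an initial arc of $\gamma$ lies in the local orbit $Y$ of $G_\lambda$ through $o$. The restriction of $\lambda$ to $\g_\lambda$ is a character, and defines an invariant closed form $d\varphi$ on $Y$, with $\varphi(o)=0$.

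Let $y\in Y$ and $\tau(o,y)>0$. Then $\lambda$ annihilates $\h+\g_y$, so $J(o,y)$ is a positive multiple of $\lambda$. It also lies in $H\lambda$, and $1\le\nu^*(\lambda)<\infty$. Hence $J(o,y)=\lambda$. So $\tau(o,\cdot)-\varphi$ is locally constant on $Y\cap\{\tau(o,\cdot)>0\}$, and it vanishes along $\gamma$. In particular $d\varphi\neq0$. By continuity, $\tau(o,\cdot)=\varphi$ on a whole half-ball $\{\varphi>0\}$ of $Y$. Remark~\ref{rem:local}(2) now forces $\dim Y=1$.

Choose $Z\in\g_\lambda$ with $\lambda(Z)=1$ and decrease $\varepsilon$. Then (1) holds, and $\nu^*(\lambda)=1$. The map $(g,t)\mapsto(go,g\exp(tZ)o)$ is a submersion along which $\tau=t$, which gives (2). Finally, $\h\cap\g_\lambda$ preserves $Y$ and $\varphi$, so it fixes each $y\in Y$. Therefore $\dim\h\lambda\ge n-1$. Also $\lambda\notin\h\lambda$, because $\nu^*$ is invariant.
\end{proof}

\noindent\emph{The cone and the anti-norm.}
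The group $\R_+H^0$ has an open orbit in $\Int C^*\subset D^*$. It acts by Riemannian isometries, so it is transitive on $\Int C^*$ and on $\Int C$.

Let $\h^a$ be the algebraic hull of $\ad\h$ in $\operatorname{Der}\g$, and let $I$ be its image in $\mathfrak{gl}(D)$. Since $I$ normalizes the image of $\h$, it preserves the open orbit $\Int C$ and rescales $\nu$ through a character $\chi$. The elements of $\ker\chi\subset\h^a$ generate local flows of isometries fixing $o$. \emph{From now on we add these vector fields to $\g$ and $\h$.} The original algebra is an ideal with abelian quotient in the new one. The letters $G$ and $H$ keep their meaning.

Apply Lemma~\ref{lem:vin} to $I+\R\,\mathrm{id}$ if $\chi(I)=0$, and to $I$ otherwise, with $\nu(v)=1$. In both cases $\nu$ is a power function with character $\chi=\sum s_i\alpha_i$, and the image of $\h$ contains $\ft\cap\ker\chi$. Split tori lift under surjections of algebraic groups. So $\fa':=\fa\cap\ker\chi$ lifts to a subalgebra of $\h$ that is diagonalizable on $\g$; we fix such a lift.

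We claim that all $s_i>0$. An anti-norm is monotone, so $s_i=d\nu(v)e_i\ge0$. If $s_i=0$, then $E_i\in\fa'$, and $v-e_i=\lim_{t\to\infty}e^{-tE_i}v$ satisfies $\nu(v-e_i)\ge1$. Lift $v-e_i$ to an element of $\g$ commuting with $E_i$. Its integral curve through $o$ consists of points $y$ fixed by the flow of $E_i$, with $\tau(o,y)>0$. So $J(o,y)$ is fixed too, and vanishes on $e_i$. This contradicts $J(o,y)|_D\in\Int C^*$.

Lemma~\ref{lem:cone}(2) now applies. The boundary values of an upper semicontinuous concave function are limits along segments, so $\nu=0$ on $\partial C$. Conjugating by $H^0$, we may assume $\lambda|_D=d\nu(v)$. Then $\h\lambda=v^\perp$.

\vspace{1ex}
\noindent\emph{The graded algebra.}
We use the Weisfeiler filtration~\cite{Wei}. Put $\g^{(0)}=\h$, let $\g^{(1)}$ be the preimage of $D$, and set
\begin{align*}
\g^{(p+1)}&=\g^{(p)}+[\g^{(1)},\g^{(p)}]&&(p\ge1),\\
\g^{(-p-1)}&=\{x\in\g^{(-p)}:[x,\g^{(1)}]\subset\g^{(-p)}\}&&(p\ge0).
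\end{align*}
This is a finite filtration from $0$ to $\g$. Let $\bar\g=\bigoplus\g_p$ be the associated graded Lie algebra. The space $\g_1=D$ generates $\fn=\bigoplus_{p>0}\g_p$, and no nonzero element of degree $\le0$ commutes with $\g_1$. In particular $\g_0\subset\aut C$. Let $\mathcal N$ be the Carnot group of $\fn$, with the left-invariant structure $(C,\nu)$.

\begin{lemma}\label{lem:fibre}
The orbit $H^0\lambda$ contains $\lambda+D^\perp$, and $\dim\g^{(-1)}\ge\dim D^\perp$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fibre}]
The stabilizer $\mathfrak e$ of $\lambda|_D$ in $\h^a$ is algebraic and acts on $D$ through a compact algebra, so it lies in $\h$. The kernel $\g^{(-1)}$ of this action consists of nilpotent operators. Hence the connected group of $\mathfrak e$ is $K\ltimes\exp\g^{(-1)}$ with $K$ compact. Orbits of unipotent groups on affine spaces are closed~\cite{Ros}, so this group has closed orbits on $\lambda+D^\perp$.

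The intersection of $\mathfrak e$ with the original isotropy algebra is an ideal of $\mathfrak e$. It has an open orbit through $\lambda$, because $D^\perp\subset v^\perp$. So $\mathfrak e$ is transitive, all orbits of the ideal are open, and the ideal is transitive too. Finally, $K$ has a fixed point in $\lambda+D^\perp$, so $\exp\g^{(-1)}$ is transitive.
\end{proof}

Put $N=\ad v$ on $\bar\g$. The next lemma is an argument of the type used for the Goh condition (cf.~\cite{AS}).

\begin{lemma}\label{lem:fat}
We have $N\g_p=\g_{p+1}$ for all $p\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fat}]
1. The Hamiltonian $\nu^*$ is smooth near the orbit $G\lambda\subset T^*X$, and this orbit is open in the level $\nu^*=1$. The momentum map $T^*X\to\g^*$ is constant along $\exp(tZ)\lambda$, so this curve is a Hamiltonian trajectory. By Lemmas~\ref{lem:reg} and~\ref{lem:fibre}, \emph{every} trajectory starting in $\lambda+D^\perp$ projects, for time less than $\varepsilon$, to a longest curve, and its final covector $\psi$ equals $d_y\tau$.

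Let $u$ be its control and $\mathcal E$ the endpoint map. The function $\tau(o,\mathcal E(\cdot))-\int\nu(\cdot)$ is smooth near $u$ in $L^\infty$ and has a minimum at $u$. So the form
\[
\mathcal Q(w)=\psi\big(d^2\mathcal E(w,w)\big)-\int d^2\nu(u)(w,w)\,dt,
\]
computed in coordinates, is nonnegative on $\ker d\mathcal E$. Its negative index is therefore at most $n$.

Rescale time and privileged coordinates at $o$. The rescaled fields $X_u$ converge in $C^\infty_{\mathrm{loc}}$ to the left-invariant fields of $\mathcal N$ \cite[Chapter 10]{ABB}. The rescaling preserves the set $\lambda+D^\perp$ of initial covectors, and the available time tends to infinity. Trajectories and forms $\mathcal Q$ converge. Hence in $\mathcal N$ the negative index of $\mathcal Q$ is at most $n$, for every initial covector extending $\lambda|_D$ and every time interval $[0,R]$.

2. Suppose that $j\ge2$ is minimal with $N\g_{j-1}\ne\g_j$. Choose $0\ne\eta\in\g_j^*$ with $\eta\circ N=0$. The form $\Gamma(a,a')=\eta([N^{j-2}a,a'])$ on $D$ is nonzero, since $\g_{j-1}=N^{j-2}D$. It satisfies $\Gamma(a,a')=(-1)^{j-1}\Gamma(a',a)$.

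The covector $\lambda|_D+c\eta\in\fn^*$ is annihilated by $N$, so its trajectory has constant control $v$. For the control $v+sw$,
\begin{multline*}
\log\big(\mathcal E(v+sw)\exp(-Rv)\big)\\
=s\int_0^Re^{tN}w(t)\,dt+\frac{s^2}2\iint_{t'<t}[e^{t'N}w(t'),e^{tN}w(t)]\,dt'dt+O(s^3).
\end{multline*}
Take $w=f^{(m)}$, where $f\in C_c^\infty((0,R),D)$ and $m$ is at least the step of $\fn$. Then $w\in\ker d\mathcal E$, and
\[
\mathcal Q(w)=(-1)^jc\int\Gamma\big(f^{(m-j+1)},f^{(m)}\big)\,dt-\int d^2\nu(v)(w,w)\,dt .
\]
By the parity of $\Gamma$, the first integral is nonzero for some $f$. Choose $c$ so that $\mathcal Q(w)<0$. Translates of $f$ with disjoint supports give $\mathcal Q$-orthogonal variations. So the index exceeds $n$ for large $R$, a contradiction.
\end{proof}

Extend $\lambda|_D$ to $\bar\g$ by zero in degrees other than $1$, and put $\omega(x,y)=\lambda([x,y])$. Since $\lambda\circ N=0$, the operator $N$ is skew for $\omega$. Let $\fk=\g_0\cap\ker N$. By Lemma~\ref{lem:cone}(2), the symmetric form $\langle y,y'\rangle=-\omega(y,Ny')$ is positive definite on $\g_0/\fk$. The elements of $\fk$ are semisimple on $D$, so Lemma~\ref{lem:jm}(1) gives
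\begin{equation}\label{eq:k}
\fk\cap N\g_{-1}=0 .
\end{equation}

\begin{lemma}\label{lem:lef}
For $p\ge1$ the map $N^{2p+1}:\g_{-p}\to\g_{p+1}$ is an isomorphism, and $\omega(x,N^{2p+1}x)\neq0$ for $0\ne x\in\g_{-p}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lef}]
Suppose that $Nx=0$ for some $0\ne x\in\g_{-p}$, with $p\ge1$ minimal. By Lemma~\ref{lem:fat}, $\omega(x,\g_{p+1})=0$. So $\ad x$ is skew for $\omega$ and commutes with $N$. The operator $N^p\ad x$ on $\g_0/\fk$ is then nilpotent, and either symmetric or skew. Hence it vanishes, and $N^p[x,\g_0]=0$ by \eqref{eq:k}. By minimality, $[x,N\g_0]=N[x,\g_0]=0$. But $\g_1=\R v+N\g_0$, so $x=0$.

Thus $N$ is injective in negative degrees. For $x\neq0$ we get $N^px\notin\fk$ by \eqref{eq:k}, and $\omega(x,N^{2p+1}x)=\pm\langle N^px,N^px\rangle\ne0$. Hence $\dim\g_{-p}\le\dim\g_{p+1}$. By Lemma~\ref{lem:fibre} all these inequalities are equalities.
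\end{proof}

Let $\hat\g=\bar\g\oplus\R E$, where $E=\sum E_i$ is the grading derivation. It contains $\fa$. The weights of $\fa$ have coordinates in $\frac12\Z$ in the basis $\alpha_i$, and in positive degrees the coordinates are nonnegative. The operator $N$ preserves the class of a weight modulo $\Z^r$. By Lemmas~\ref{lem:cone}, \ref{lem:fat} and~\ref{lem:lef},
\[
\hat\g=\hat\g^{\Z}\oplus\bigoplus_{i<j}M^{ij}.
\]
Here $\hat\g^\Z$ carries the integral weights, and $M^{ij}=M^{ji}$ carries the weights congruent to $\frac12(\alpha_i+\alpha_j)$. Lemmas~\ref{lem:fat} and~\ref{lem:lef} hold for each summand. The degree zero part of $\hat\g^\Z$ is $\fa\oplus\fm$, where $\fm\subset\fk$ annihilates all $e_i$. We often write $xy$ for $[x,y]$ when $x$ acts on a module.

\begin{lemma}\label{lem:int}
The algebra $\hat\g^\Z$ is the direct sum of $\fm$ and of affine algebras $\mathfrak{gl}_\ell\ltimes\R^\ell$. In each of them the vectors $e_i$ are the lowest vector of $\R^\ell$ and the simple root vectors of $\fsl_\ell$.
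\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
The $e_i$ generate the positive part of $\hat\g^\Z$, so $\fm$ commutes with it. By Lemma~\ref{lem:lef}, $\fm$ commutes with the negative part too. Put $L=\hat\g^\Z/\fm$, and let $\fu$ be the kernel of its Killing form. This is a graded ideal with $\fu\cap\fa=0$. By Lemma~\ref{lem:lef} it lies in positive degrees. The quotient $\fl=L/\fu$ is reductive with split Cartan subalgebra $\fa$, and $L=\fl\ltimes\fu$. The simple roots of $\fl$ are the $\alpha_i$ with $e_i\notin\fu$. Again by Lemma~\ref{lem:lef},
\[
\dim\fu=\dim L_{>0}-\dim L_{<0}=\dim L_1=r .
\]

The action of $\fl$ on $\fu$ is faithful. Indeed, a simple factor acting trivially would be a direct summand of $L$, and Lemma~\ref{lem:lef} would fail in its lowest degree. A central element acting trivially is annihilated by all $\alpha_i$. So $\fl$ is a reductive subalgebra of $\mathfrak{gl}(\fu)$ containing all diagonal matrices, and is therefore block diagonal. The identity of $\fu$ is a derivation, so $\fu$ is abelian. The description of the $e_i$ follows because they generate $L_{>0}$. Finally, coroots have real eigenvalues and so have no component in $\fm$. Hence $\hat\g^\Z=\fm\oplus L$.
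\end{proof}

Call the indices $1,\dots,r$ \emph{nodes}, and join $i$ to $j$ if $[e_i,e_j]\ne0$. Each affine algebra gives a path with $\ell$ nodes. Its first node, with $e_i\in\R^\ell$, is called \emph{outer}, and the others are \emph{inner}. An isolated node is outer. An inner node $c$ has a triple $(e_c,h_c,f_c)$ in $\bar\g$, and $\alpha_i(h_c)$ equals $2$, $-1$ or $0$ according as $i$ equals $c$, is adjacent to $c$, or neither. For all $c\ne i$,
\begin{equation}\label{eq:serre}
e_c^2e_i-2e_ce_ie_c+e_ie_c^2=0\quad\text{as an operator on }\hat\g .
\end{equation}
Write $i\to j$ if $\rho_{ij}$ is a weight of $\g_0$. If $M^{ij}\ne0$ and $i<j$, then $V_{ij}\ne0$ and $i\to j$. Call $M^{ij}$ \emph{short} if it lies in degrees $0$ and $1$, and \emph{long} otherwise. It is short exactly when $NV_{ij}=0$.

\begin{lemma}\label{lem:mod}
Let $i\to j$ and $M=M^{ij}$.
\begin{enumerate}
\item If also $j\to i$, then $i$ and $j$ are isolated and $M$ is short.
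\item Otherwise $j$ is isolated, and $i$ is isolated or is the inner node of a path with two nodes. The degree $p$ part $M_p$ has weight $\rho_{ij}+p\alpha_i$. The elements $e_c$ with $c\ne i$ act trivially on $M$, and $e_i^{2p+1}:M_{-p}\to M_{p+1}$ is an isomorphism for all $p\ge0$.
\item If $M$ is long, there is no $l$ with $l\to i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
The nodes $i,j$ are not adjacent, since otherwise the weight of $V_{ij}$ would take the value $\frac12$ on $h_i$ or $h_j$. By Lemma~\ref{lem:cone}(1), $e_cM_0=0$ for $c\ne i,j$. Let $y\neq0$ have weight $\rho=\rho_{ij}$, so that $y^2e_i$ spans $\R e_j$.

1. The vectors $e_i$ and $e_j$ generate the same ideal of $\hat\g$. A node $c$ is outer exactly when $e_c$ lies in the kernel of the Killing form of $\hat\g$. So $i$ and $j$ are both inner or both outer. They also have the same neighbors, because $[e_c,y^2e_i]=y^2[e_c,e_i]$ for $c\neq i,j$, and symmetrically. Two nodes with the same nonempty set of neighbors are the ends of a path with three nodes, and only one of these is outer. So $i,j$ are isolated, and $e_cV_{ij}=0$ for $c\ne i,j$.

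Since $\alpha_i+\alpha_j$ is not a weight, $[V_{ij},V_{ij}]=0$. For $u\in V_{ij}$ we obtain
\[
0=y[ye_i,u]=[y^2e_i,u]+[ye_i,yu].
\]
The last term vanishes, because $yu\in\R e_j$ and $[ye_i,e_j]=y[e_i,e_j]=0$. So $e_jV_{ij}=0$, and by symmetry $e_iV_{ij}=0$.

2. Here $i<j$ and $M_0=\ft_{ij}$, and $N=e_i$ on $M_0$. We show by induction on $p\geq1$ that $M_{-p}$ has weight $\rho-p\alpha_i$. A weight vector $x\in M_{-p}$ has $Nx\neq0$. So its weight is $\rho-(p-1)\alpha_i-\alpha_c$ for some $c$, and $e_ax=0$ for $a\ne c$. Suppose that $c\ne i$.

If $p\ge2$, then $N^3x=e_i^2e_cx=0$ by \eqref{eq:serre}. If $p=1$ and $c=j$, then $N^2x=e_ie_jx=e_je_ix=0$. If $p=1$ and $c\ne j$, comparison of weights gives $\omega(x,N^3x)=\omega(x,e_ce_ie_cx)$. This vanishes by \eqref{eq:serre}, since $e_ix=0$ and $e_c^2x=0$. Each case contradicts Lemma~\ref{lem:lef}.

The form $\omega$ pairs $M_{-p}$ with $M_{p+1}$ perfectly. So each weight of $M_{p+1}$ has the form $\alpha_c-\rho+p\alpha_i$. Its coordinates are nonnegative, so $c=j$. This proves the assertions about weights and about the action of the $e_c$. Since $e_j\in[M,M]$, it commutes with all $e_c$. If $i$ had an inner neighbor $c$, then $e_c$, and hence $h_c$, would act trivially on $M$. This contradicts $\alpha_i(h_c)=-1$.

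3. By (1) we may assume $l\ne j$. Let $y'\ne0$ have weight $\rho_{li}$. By (1) and (2), the weights of $[y'e_l,V_{ij}]$ and of $y'V_{ij}$ do not occur in $\hat\g$. So both spaces vanish. Applying $y'$ to the first gives $[y'^2e_l,V_{ij}]=0$, that is, $e_iV_{ij}=0$.
\end{proof}

A \emph{string} is a cyclic module $\langle x,ex,\dots,e^{m-1}x\rangle$ for a nilpotent operator $e$, generated by a homogeneous vector. In case (2), $M$ is a sum of $e_i$-strings, each occupying the degrees $1-k,\dots,k$ for some $k\geq 1$.

\begin{lemma}\label{lem:model}
If every path has at most two nodes, then $\mathcal N$ is a flat model.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $S$ be the set of nodes $i$ with $V_{li}=0$ for all $l<i$. By Lemma~\ref{lem:mod}, it contains all non-isolated nodes and every $i$ with a long $M^{ij}$, $i\to j$. Let $V$ be spanned by the $e_j$ and $V_{jl}$ with $j,l\notin S$. Let $T'$ be the subgroup of $T$ generated by the corresponding $E_j$ and $\ft_{jl}$. For $i\in S$ put $W_i=\bigoplus_jV_{ij}$ and $\ft_i=\bigoplus_j\ft_{ij}$.

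For $y\in\ft_i$ and $w=ye_i$ define $Q_i(w)=\frac12y^2e_i\in V$. By weights, the algebras $\ft_i$ are abelian, commute with each other and annihilate $V$, and $e^ye_i=e_i+w+Q_i(w)$. Therefore
\[
\Int C=Tv=\Big\{\sum_{i\in S}a_i\big(e_i+w_i+Q_i(w_i)\big)+\zeta:\ a_i>0,\ w_i\in W_i,\ \zeta\in T'\sum_{j\notin S}e_j\Big\}.
\]
The projection of $C$ to $V$ along the other weight spaces is a limit of elements of $T$, so its image is $\Omega=C\cap V$. The group $T'$ has an open orbit in this cone, and so is simply transitive on its interior. The map $Q_i$ is $T'$-equivariant, takes values in $\Omega$, and vanishes only at $0$. The anti-norm is $\prod_{i\in S}a_i^{s_i}$ times a power of a power function of $\zeta$.

Let $W_{ik}\subset W_i$ be spanned by the degree one vectors of the $e_i$-strings of length $2k$; if all $M^{ij}$ are short, put $W_{i1}=W_i$. Equivalently, $W_{ik}=W_i\cap\ker e_i^k\cap\operatorname{im}e_i^k$, so this space is $T'$-invariant. Let $w=e_i^kx\in W_{ik}$ and $w'\in W_{ik'}$ with $k'<k$. Then
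\[
2\lambda\big(Q_i(w,w')\big)=\pm\omega(e_i^{k-1}x,w')=\pm\omega(x,e_i^{k-1}w')=0 .
\]
The $T'$-orbit of $\lambda|_V$ is open in $V^*$, so $Q_i(W_{ik},W_{ik'})=0$.

Finally we determine $\fn$. Call a node of $S$ a clock unless it is the outer node of a path with two nodes. For a weight of degree at least $2$, the sum of its coordinates outside $S$ is at most $\frac12$. For a weight of $V$ or of $M^{ij}_{>0}$ this sum is at least $\frac12$. So these spaces commute with each other. By Lemmas~\ref{lem:int} and~\ref{lem:mod}, the only nonzero brackets in $\fn$ are those of a clock $e_i$ with its strings and with its outer neighbor. This is the symbol algebra of the distribution in Definition~\ref{def:flat}. A path with two nodes supplies $t_i,b_i,b_i'$, and $\chi(h_i)=0$ gives the ratio $1:2$ of its exponents.
\end{proof}

\noindent\emph{Deformations.}
Identify $\g$ with $\bar\g$ by an $\fa'$-equivariant splitting of the filtration. The bracket of $\g$ is that of $\bar\g$ plus \emph{corrections} $c_d$, $d\ge1$, where $c_d$ lowers the degree by $d$. Since $c_d$ is $\fa'$-invariant, it has $\fa$-weight $-d\chi$. Therefore
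\begin{equation}\label{eq:half}
c_d\ne0\quad\Longrightarrow\quad ds_i\in\{\tfrac12,1,\tfrac32,\dots\}\ \text{ for all } i.
\end{equation}
Say that $\g$ is \emph{graded} if all corrections vanish for some such splitting. In this case $\fn$ is a subalgebra complementary to $\h$, and $X$ is locally isometric to $\mathcal N$. The first nonzero correction is a cocycle. If it is a coboundary, it can be removed by changing the splitting. So if $\g$ is not graded, then $H^2(\bar\g,\bar\g)$ has a weight $-d\chi$ with $d\ge1$.

\begin{lemma}\label{lem:hol}
If $D=T_oX$, then $\g$ is graded or $X$ is a Lorentzian manifold of constant curvature.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hol}]
Here $\bar\g=\g_0\oplus D$. The case $r=1$ is trivial. For $r\geq2$, restriction to the span of the $e_i$ shows that $\nu^2$ can be a quadratic form only if $r=2$ and $s_1=s_2$. In that case it is a Lorentzian form, and $SO_0(1,n-1)=SO(n-1)H^0$. The curvature tensor then has a bounded orbit under $SO_0(1,n-1)$. So it is fixed by all boosts, and the curvature is constant.

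In the remaining cases $c_1=0$ by \eqref{eq:half}. Thus $\g=\g_0\oplus D$ is a symmetric decomposition. The Killing form on $D$ is invariant, so it is a multiple of $\nu^2$, and hence zero. Therefore $D$ lies in the radical of $\g$. Since $D=[\g_0,D]$, the operator $\ad v$ is nilpotent on $\g$. Extend $\lambda$ by zero on $\g_0$. Then $\lambda\circ\ad v=0$, so $(\ad v)^2$ is symmetric on $\g_0/\fk$, and hence zero there. This gives $(\ad v)^3\g_0=0$ and $(\ad v)^2D=0$. By homogeneity the last identity holds for all $v\in\Int C$, and so for all $v\in D$. Hence $[[u,v],w]$ is alternating on $D$, and it vanishes by the Jacobi identity. Thus $c_2=0$.
\end{proof}

Divide the nodes into \emph{blocks}. Each path with $\ell\ge2$ nodes is a \emph{path block}. The isolated nodes are divided by the equivalence relation generated by ``$i\to j$ and $j\to i$''. For a path block $B$, let $E_B=E_i$ with $i$ its outer node, and $\fb_B=\fsl_\ell$. For any other block, let $E_B=\sum_{i\in B}E_i$ and $\fb_B=\R\sum_{i\in B}e_i$.

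\begin{lemma}\label{lem:blocks}
If $\g$ is not graded, then there are at most two blocks, and there is no path block.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
1. Put $\fb=\bigoplus\fb_B$. By Lemmas~\ref{lem:int} and~\ref{lem:mod}, $\bar\g$ and $\bar\g/\fb$ have filtrations, invariant under $\fb$ and all $E_B$, whose quotients are of three kinds:
\begin{itemize}
\item[(a)] a trivial module or some $\fsl_\ell$, on which all $E_B$ vanish;
\item[(b)] a trivial module or some $\R^\ell$, on which one $E_B$ equals $1$ and the others vanish;
\item[(c)] a module $M^{ij}$ with $i\to j$, $j\in B$ and $i\in B'\neq B$, on which $E_B=\frac12$.
\end{itemize}
Indeed, if $i,j$ lie in one block, then $M^{ij}$ is short by Lemma~\ref{lem:mod}(3), and gives pieces of kinds (a) and (b). In cases (b) and (c) we say that the piece \emph{belongs to} $B$. In case (c) only $\fb_{B'}$ acts nontrivially. If $B'$ is a path block, then $E_{B'}=0$ on this piece. Otherwise the action of $\fb_{B'}$ extends to an action of $\fsl_2$ with semisimple element $2E_{B'}$.

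Use the Hochschild--Serre spectral sequence of the subalgebra $\fb$ \cite{HS}, whose first page is $H^q(\fb,\Lambda^p(\bar\g/\fb)^*\otimes\bar\g)$. Each joint eigenvalue of the $E_B$ on $H^2(\bar\g,\bar\g)$ occurs on a space
\[
H^{2-p}(\fb,\;P_1^*\otimes\dots\otimes P_p^*\otimes P_0),\qquad 0\le p\le2,
\]
where the $P_a$ are pieces. By the K\"unneth formula this space is a sum of tensor products of groups $H^{q_B}(\fb_B,\cdot)$ with $\sum q_B=2-p$. Say that $B$ \emph{uses} $q_B$ arguments, and one more for each of $P_1,\dots,P_p$ that belongs to $B$. If $B$ uses no argument, then $E_B\ge0$ on this term, because highest weights of $\fsl_2$ are nonnegative. But on the weight $-d\chi$ the operator $E_B$ equals $-\delta_B$, where $\delta_B:=d\chi(E_B)>0$. So there are at most two blocks, and if there are two, each uses one argument.

2. Let $B$ be a path block with $\ell$ nodes. Then $\delta_B$ is a positive integer, at most the number of arguments used by $B$. Since $\chi$ vanishes on the coroots, the coordinate of $d\chi$ at the last node of $B$ is $\delta_B/\ell$.

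If $B$ is the only block, then $\bar\g=\fsl_\ell\ltimes\R^\ell$ and all weights are integral. So $\ell=\delta_B=2$. The only possible term is $H^0(\fsl_2,\Lambda^2(\R^2)^*\otimes\bar\g)$, which is zero.

If there is a second block $B'$, then $\delta_B=1$. By \eqref{eq:half}, $\ell=2$, and $ds_i=\frac12$ at the inner node $i$. So $\bar\g$ has a nonzero module $M=M^{ij}$ with $j\in B'$, and $B'$ is not a path block. The operator $E_i+E_{B'}$ has integer eigenvalues, so $\delta_{B'}\in\frac12+\Z$. The algebra $\fb_{B'}$ acts trivially on every piece, so $\delta_{B'}\le1$. Hence $\delta_{B'}=\frac12$, and $B'=\{j\}$ by \eqref{eq:half}.

3. In this last case $A=E_B-2E_j$ lies in $\fa'$. Its eigenvalues are $1,0,-1,-2$, on the spaces
\[
\R^2,\qquad\fl=\R A\oplus\fsl_2\oplus\fm,\qquad M,\qquad\R e_j .
\]
Corrections preserve the $A$-weight and lower the $E_B$-weight. So they can affect only $[\R^2,M]$ and $[\R^2,e_j]$.

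The character $\tr\ad$ of $\g$ vanishes on $\fsl_2\oplus\fm$, while $\tr\ad A=-\dim M\ne0$. Hence $[\R^2,M]\subset\fsl_2\oplus\fm$, which is orthogonal to $A$ for the Killing form of $\g$. For $u\in\R^2$ and $x\in M$ we get $\Kil(u,x)=\Kil([u,x],A)=0$. The Killing form is nondegenerate on $\fl$. So its kernel is $\R^2\oplus M\oplus\R e_j$, and this space is an ideal. Thus $[\R^2,M]=0$, and $[\R^2,e_j]=0$ because $e_j\in[M,M]$. So $\g$ is graded, contrary to the assumption.
\end{proof}

\begin{lemma}\label{lem:ads}
If $D\ne T_oX$ and $\g$ is not graded, then up to scale $X$ is locally isometric to some $\AdS(k_1,\dots,k_m)$ with $k_1\ge2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ads}]
By Lemma~\ref{lem:blocks} all nodes are isolated, so some $M^{ij}$ is long. By Lemmas~\ref{lem:mod}(3) and~\ref{lem:blocks} there are exactly two blocks, which we write as $\{1\}$ and $B$, and no arrow ends at $1$. The eigenspaces of $E_B$ on $\bar\g$, with eigenvalues $0,\frac12,1$, are
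\[
\mathfrak q=\R A\oplus\R e_1\oplus\fl,\qquad M=\bigoplus_{j\in B}M^{1j}\neq0,\qquad V\subset D.
\]
Here $A=E_1-cE_B\in\fa'$ with $c=s_1/(1-s_1)>0$, and $\fl\subset\g_0$ commutes with $e_1$ and $A$. Every correction lowers both the $E_1$-weight and the $E_B$-weight. So $\mathfrak q$ is a subalgebra of $\g$ with uncorrected bracket. In this proof $N$ and $N_0$ denote $\ad e_1$ on $\g$ and on $\bar\g$. Both raise the $A$-weight by one, and $N\g\subset\mathfrak q+M$.

1. \emph{If $N=N_0$ for some splitting, then $\g$ is graded.} Call the mean of the $A$-weights of a string its \emph{center}. The $N_0$-strings in $\fl$, $M$, $V$ have centers $0$, $-c/2$, $-c$. Centers add under tensor products. A nonzero map between strings that commutes with $\ad A$ and $N$ cannot raise the lowest weight or the highest weight, so it cannot raise the center. If $N=N_0$, the bracket of $\g$ therefore satisfies
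\[
[\fl,M]\subset M+V,\qquad[\fl,V]+[M,M]\subset V,\qquad[M,V]=[V,V]=0 .
\]
None of these brackets lowers the $E_B$-weight, so all corrections vanish.

2. Suppose that $|B|\ge2$. By \eqref{eq:half}, corrections lower the $E_B$-weight by at least $|B|/2$. So $\phi=N-N_0$ is a map $V\to\R A+\fl$. It is nonzero by step 1, so $B=\{j,j'\}$, say with $j<j'$, and there are arrows both ways.

The $\fl$-module $V$ is irreducible. Indeed, a nonzero submodule contains a vector annihilated by $\ft_{jj'}$, so it contains $e_{j'}$, then $e_j$, and then $V_{jj'}$. The action of $\fl$ on $V$ has no corrections, since $\mathfrak q$ has no negative $E_1$-weights. Hence $\phi$ is $\fl$-equivariant, and $\phi(V)=[\fl,\phi(V)]$ is an ideal of $\fl$. By Lemma~\ref{lem:jm}(1) it consists of nilpotent elements. By Engel's theorem it annihilates $V$. So it lies in $\fk$ and is zero, a contradiction.

3. Thus $B=\{2\}$, $V=\R e_2$ and $\fl=\fm$. Let $\mu\in\g^*$ have kernel $\mathfrak q+M$, with $\mu(e_2)=1$. The form $\omega'=\mu([\cdot,\cdot])$ is $N$-invariant. Its restriction to $\mathfrak q+M$ has kernel $\mathfrak q$, and equals $\omega/s_2$ on $M$. We shall use two observations:
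\begin{equation}\label{eq:obs}
\fm\cap N\g=0;\qquad\text{if } c=1,\text{ then }(\R A+\fm)\cap N\g=0 .
\end{equation}
The first follows from Lemma~\ref{lem:jm}(1). The second holds because $\tr\ad$ vanishes on $\fm$ and on $N\g$, while $\tr\ad A=-\frac12\dim M$ for $c=1$.

Let $x$ generate an $N_0$-string of length $2k$ in $M$. Then $N^{2k}x\in\mathfrak q$. If this vector is nonzero, it has $A$-weight $0$ or $1$. In the first case it has a nonzero $A$-component by \eqref{eq:obs}. Then $e_1\in N^{2k+1}\g$, contrary to Lemma~\ref{lem:jm}(2). In the second case the same lemma gives $k=1$. Then $x$ has $A$-weight $-1$, so $c=1$.

Suppose that $N^{2k}x=0$ for all the strings. Change the splitting so that $M$ is spanned by the vectors $N^px$ and $e_2$ is $\omega'$-orthogonal to $M$. Then $Ne_2$ is also orthogonal to $M$. So it lies in $\mathfrak q$, and its $A$-weight is $1-c<1$. By \eqref{eq:obs} it vanishes, and $N=N_0$. This is excluded by step 1.

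4. Hence $c=1$. We can choose the strings so that $N^2x_0\ne0$ for one string of length two, while $N^{2k}x=0$ for all the others. The vectors $N^px$ of the other strings span a sum $M'$ of $N$-strings with center $-\frac12$. Denote their lengths by $2k_1\ge\dots\ge2k_m$, so that $k_1\ge2$. The space $\mathfrak q+\langle x_0,Nx_0\rangle$ is a sum of strings with center $0$: one of length three, and $\dim\fm+1$ of length one. Subtracting an element of $M$ from $e_2$, we get a vector $z$ of $A$-weight $-1$ with $Nz\in\mathfrak q$. Then $Nz=0$ by \eqref{eq:obs}.

By Lemma~\ref{lem:jm}(2) there is a triple $(e_1,h,f)$ in $\g$, and we may take $h$ and $f$ of $A$-weights $0$ and $-1$. The element $A'=A-h/2$ commutes with the triple, and its eigenvalues are the centers $0,-\frac12,-1$. The last eigenspace is $\R z$. The middle one, $W$, satisfies $W+\R z=M'+\R z$ and $[W,W]\subset\R z$. On the lowest vectors of the strings of length $2k$ in $W$, the form $\omega'(x,N^{2k-1}x')$ is definite, with a sign depending only on $k$. In particular $\omega'$ is nondegenerate on $W$.

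The functional $\mu|_W$ thus equals $\omega'(u,\cdot)$ for some $u\in W$, and $u$ commutes with $e_1$ and $A$. Replacing the triple by its image under $\exp(-\ad u)$, we may assume that $\mu(W)=0$. The vector $y=f-\mu(f)z$ has $A$-weight $-1$ and lies in $\ker\mu$. So it is a nonzero element of $\ft_{12}$, and
\[
0<\mu([y,[y,e_1]])=-2\mu(f).
\]
Rescaling $\mu$ and $z$, we arrange that $\mu(f)=-1$ and $\mu(z)=1$.

Consider the subalgebra
\[
\g'=(\fsl_2\oplus\R A')\ltimes(W\oplus\R z).
\]
Its elements that commute with $e_1$ have real eigenvalues on $\g$. So $\g'\cap\fm=0$, and $\g=\g'\oplus\fm$ by dimension. Thus $\g'$ is transitive. We have shown that $(\g',A,e_1,\mu)$ is determined up to isomorphism by $k_1,\dots,k_m$. The degree equals the $A$-weight plus twice the $E_2$-weight, so these data determine the filtration of $\g'$. The isotropy algebra of $\g'$ acts on $D$ as $\ft\cap\ker\chi$. Hence the data determine $C$, which is the closed convex hull of the orbit of the ray $\R_+e_1$. They also determine $\nu$ up to a constant.

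So there is at most one such local geometry, up to scale, for each growth vector of the distribution. By Theorem~\ref{thm:direct}, whose proof does not use this section, $\AdS(k_1,\dots,k_m)$ is locally a two-point homogeneous space whose algebra contains $\fsl_2(\R)$. It has $r=2$, $s_1=s_2$, and the same growth vector as $X$. Its graded algebra is solvable modulo $\fm$ and contains no $\fsl_2(\R)$. So its algebra is not graded, and it is the geometry in question.
\end{proof}

It remains to exclude paths with $\ell\ge3$ nodes. If there is one, then $\g$ is graded by Lemma~\ref{lem:blocks}, and contains $\fsl_\ell$. Being perfect, this subalgebra lies in the Lie algebra of $G$. Its subalgebra $\mathfrak{so}(\ell)$ generates a compact subgroup, in which $e_c-f_c$ generates a circle for an inner node $c$. The orbit of $o$ under this circle is a nonconstant closed admissible curve. This contradicts the chronological condition.

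Thus, if $\g$ is graded, $X$ is locally a flat model by Lemma~\ref{lem:model}. If it is not, Lemmas~\ref{lem:hol} and~\ref{lem:ads} apply. Since Minkowski space is a flat model, the theorem is proved.
\end{proof}

\begin{corollary}
Let $X$ be two-point homogeneous, with $n\ge2$. Up to scale and local isometry:
\begin{enumerate}
\item if $D=T_oX$, then $X$ is de Sitter space, anti-de Sitter space, or a vector space with a homogeneous cone and a power function with positive exponents;
\item if $\nu^2$ is a quadratic form on $D$, then $X$ is a Lorentzian space of constant curvature, or $\Mink(k_1,\dots,k_m)$ or $\AdS(k_1,\dots,k_m)$ with $k_1\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
A flat model with $D=T_oX$ is an abelian group. If $\nu^2$ is quadratic, then $r=2$ and $s_1=s_2$. A nonholonomic flat model with these exponents has $q=1$, $\beta=0$ and $V=\R$.
\end{proof}

\section{Direct Theorem}

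\begin{theorem}\label{thm:direct}
Every space listed in Theorem~\ref{thm:main} is locally isometric to a two-point homogeneous sub-Lorentzian manifold satisfying the chronological condition.
\end{theorem}

\begin{proof}
\emph{Symmetries of the flat models.} We omit the indices $i,k$ where possible. The following transformations, prolonged to the coordinates $b'$ and $x^{(m)}$, preserve the distribution and the cone, and multiply $\nu$ by constants.
\begin{itemize}
\item[(a)] Translations of $t_i$ and $z$, and addition of an affine function of $t_i$ to $b_i$.
\item[(b)] The group $T$, the scalings $b_i\mapsto ab_i$, and the scalings $t_i\mapsto at_i$, $x_{ik}\mapsto a^{k-1/2}x_{ik}$.
\item[(c)] For a polynomial $f$ of degree less than $2k$ with values in $W_{ik}$, the shift $x\mapsto x+f(t)$, together with
\[
z\mapsto z+2\sum_{m<k}(-1)^{k-1-m}Q\big(f^{(2k-1-m)}(t),x^{(m)}\big)+\int_0^tQ\big(f^{(k)}\big).
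\]
\item[(d)] For $i\le\beta$, the local flow of
\begin{multline*}
K_i=t^2\partial_t+tb\,\partial_b+(b-tb')\partial_{b'}+\sum_kk^2Q\big(x^{(k-1)}\big)\partial_z\\
+\sum_k\sum_{m<k}\Big((2k-1-2m)\,t\,x^{(m)}+m(2k-m)\,x^{(m-1)}\Big)\partial_{x^{(m)}} .
\end{multline*}
\end{itemize}
To check this, put $w=\dot x^{(k-1)}$. The map (c) adds $f^{(k)}\dot t$ to $w$, and adds $2Q(f^{(k)},w)+Q(f^{(k)})\dot t$ to $\dot z$. The derivatives of $\dot t$, $\dot b'$, $w$ along $K_i$ are $2t\dot t$, $-t\dot b'$ and $tw+k^2x^{(k-1)}\dot t$. So (c) and (d) preserve $\zeta$ and $\nu$.

The generators of (a)--(d) span a Lie algebra. Let $\g$ be the subalgebra preserving $\nu$; it is transitive. The maps (b) and the shifts by multiples of $t^k$ act simply transitively on $\Int C$ at the origin. For this triangular group $\nu$ is a power function with positive exponents, so Lemma~\ref{lem:cone}(2) applies.

Let $\Sigma$ be the set of covectors $\psi$ at the origin with $\psi|_D\in\Int C^*$ and $\nu^*(\psi)=1$. The $db_i'$-component of such a covector is positive, so the flow of $K_i$ can remove its $db_i$-component. Its $dz$-component $\psi_z$ lies in $\Int\Omega^*$, so the forms $\psi_z\circ Q_{ik}$ are definite. Hence the shifts (c) with $f$ divisible by $t^k$ can remove all its $dx^{(m)}$-components. The maps (b) then bring it to a fixed element of $\Sigma$. The resulting composition preserves the value of $\nu^*$, so it preserves $\nu$. Thus the isotropy is transitive on $\Sigma$.

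\emph{Symmetries of $\AdS(k_1,\dots,k_m)$.} Treat $y$ as one more coordinate of type $x$ with $k=1$, so that $\nu^2=\dot t\zeta/y^2$. This is preserved by $\partial_t$, by $\partial_z$, by the field $K$ without its $b$-terms, by the shifts of the $x_a$, and by the scaling $(y,x,z)\mapsto(ay,ax,a^2z)$. Let $\g$ be the algebra they generate. Take the base point with $y=1$ and all other coordinates zero. The shifts again remove the $dx$-components of a covector in $\Sigma$. The field $K-\partial_z$, and the difference of $[\partial_t,K]$ and the scaling field, vanish at the base point. They act on the $(t,y,z)$-directions as a null rotation and a boost. So the isotropy is again transitive on $\Sigma$.

\emph{Global models.} In both cases $\g=\mathfrak s\ltimes\mathfrak r$. Here $\mathfrak s$ is the sum of the algebras $\fsl_2=\langle\partial_{t_i},[\partial_{t_i},K_i],K_i\rangle$, and $\mathfrak r$ is solvable and annihilates the corresponding coordinates $t_i$. Let $G=S\ltimes R$ be the simply connected group of $\g$. Let $S'\subset S$ be generated by the $K_i$ and $[\partial_{t_i},K_i]$. The group $S'\ltimes R$ acts transitively on the set $F$ where these $t_i$ vanish, since its generators are complete there. Put
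\[
X=G\times_{S'\ltimes R}F .
\]
This is a homogeneous space with connected stabilizer, so the structure extends to it. It fibers over $S/S'$, a product of universal covers of the projective line. The coordinate model is the part of $X$ over a product of intervals.

An admissible curve projects to a monotone curve in each factor. So if its ends lie in the coordinate model, the whole curve does. There, for a fixed $\psi_z\in\Int\Omega^*$, the function $\sum t_i+\sum b_i'+\psi_z(z)$ grows at a rate at least proportional to the norm of the control. The chronological condition follows. For the constant curvature spaces we take de Sitter space and the universal cover of anti-de Sitter space. They are strongly causal, and their isotropy is transitive on $\Sigma$.

\emph{Two-point homogeneity.} In all the models, brackets with a vector of $\Int C$ map each layer of the distribution onto the next one, because $\dot t_i>0$. By Remark~\ref{rem:local}, a pair near $(o,o)$ with $\tau>0$ is joined by a longest curve with bounded control $u$. The Pontryagin maximum principle~\cite{AS} gives $\psi_0\in\{0,1\}$ and an adjoint covector $\psi(s)$, not both zero, such that for almost all $s$
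\[
\psi(s)\ge\psi_0\nu\ \text{ on the cone},\qquad\psi(s)\big(X_{u(s)}\big)=\psi_0\nu(u(s)).
\]
Since $\nu$ vanishes on $\partial C$, the set $\Theta=\{s:u(s)\in\Int C\}$ has positive measure.

If $\psi_0=0$, then $\psi$ annihilates the distribution almost everywhere on $\Theta$. Differentiate at density points, using $\frac d{ds}\psi(Y)=\psi([X_u,Y])$ for a vector field $Y$. By induction $\psi$ annihilates every layer, so $\psi=0$. This is impossible.

So $\psi_0=1$, and $\psi(s)\in G\Sigma$ for almost all $s\in\Theta$. As long as the restriction of $\psi$ to the distribution is interior to the dual cone, the maximum condition gives $u=\nu(u)\,d\nu^*(\psi)$. So $\psi$ moves along the Hamiltonian field of $\nu^*$ with speed $\nu(u)$. This field is invariant on the homogeneous space $G\Sigma$, hence complete, and $\psi$ never leaves $G\Sigma$. Thus the pair of endpoints is determined by $\psi(0)\in G\Sigma$ and by the length. Since $G$ is transitive on $G\Sigma$, two such pairs with the same value of $\tau$ are congruent.
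\end{proof}

\section{Conclusion}

Theorems~\ref{thm:main} and~\ref{thm:direct} give the complete local list of two-point homogeneous sub-Lorentzian manifolds. The flat members are described by homogeneous convex cones and their equivariant quadratic maps. The others are de Sitter space, anti-de Sitter space and the spaces $\AdS(k_1,\dots,k_m)$. In particular, there are no curved analogs of the complex, quaternionic and octonionic rank one spaces, although the corresponding cones of Hermitian matrices all occur in flat models.

Throughout, the group of motions was assumed to be a Lie group acting on a manifold. We have not treated abstract locally compact spaces with a chronometer, and we have not listed all the global forms of each local model.

\end{document}
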